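\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{quest}[thm]{Question}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\mars}{\mathcal{R}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\sinc}{sinc}

\title{Moving-Average Iteration as Gauss-Seidel Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

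\begin{abstract}
Epperlein and Wirth determined the regions of stability for moving-average
iteration of complex matrices. They proved that these regions are open, convex
and semi-algebraic, and grow strictly with the window width towards a region
bounded by the curve $\xi=\eta\cot\eta$. We give a short, self-contained proof
of all these statements. Up to a factor of modulus one, $m+1$ steps of the
scalar iteration with window width $m$ are one Gauss-Seidel sweep for a
Hermitian matrix that depends real-affinely on the multiplier. The region of
stability is therefore the solution set of a single linear matrix inequality,
whose eigenvalues are obtained from a geometric sum.
\end{abstract}

\section{Introduction}

Averaging over past values is an old way of making an iteration converge.
In the scheme of Mann \cite{Man53} a map is applied to the mean of all previous
iterates. If only the last $m$ of them are kept and the map is given by a matrix
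$A\in\bbC^{d\times d}$, one arrives at the \emph{moving-average iteration}
\begin{equation}
  x_{k+1}=A\left(\frac1m\sum_{\ell=0}^{m-1}x_{k-\ell}\right).
  \tag{A}\label{eq:A}
\end{equation}
Epperlein and Wirth \cite{EW26} call the set $\mars_m$ of all scalars $A=a\in\bbC$
for which every solution tends to zero the \emph{moving-average region of
stability} (MARS). Their main result consists of four statements
\cite[Theorems 6.2, 7.4, 9.3, 10.2, Proposition 6.4, Corollaries 8.2, 9.4]{EW26}.
\begin{enumerate}[(a)]
\item All solutions of \eqref{eq:A} tend to zero if and only if
  $\sigma(A)\subseteq\mars_m$.
\item The set $\mars_m$ is symmetric about the real axis and meets it in
  $(-m,1)$. A point $\xi+\iu\eta$ with $\eta>0$ belongs to it if and only if
  \[
    (m+1)\arccot\left(\frac{\xi+m}{\eta}\right)<\arccot\left(\frac{\xi}{\eta}\right).
  \]
\item The sets $\mars_m$ increase strictly with $m$, and their union is
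  \[
    \mars=\{\xi+\iu\eta\mid 0<|\eta|<\pi,\ \xi<\eta\cot\eta\}\cup(-\infty,1).
  \]
\item Each $\mars_m$ is a bounded, open, convex and semi-algebraic subset of
  the half-plane $\real a<1$.
\end{enumerate}
In \cite{EW26}, statement (b) comes from the rank and signature version of the
Schur-Cohn theorem, Cauchy interlacing, a recursion for principal minors and
Perron-Frobenius theory. Statement (c) rests on an analysis of the boundary as an
implicit function and on a circumscribed circle, and convexity on a curvature
computation. We know of no other proof of the whole result.

We replace these arguments by one observation. Cut a scalar solution of
\eqref{eq:A} into blocks of length $m+1$, one more than the window width. Up to a
factor of modulus one, each block arises from the previous one by a Gauss-Seidel
sweep for the Hermitian matrix
\begin{equation}
  H_m(a):=\begin{pmatrix}
    m&-\overline a&\cdots&-\overline a\\
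    -a&m&\ddots&\vdots\\
    \vdots&\ddots&\ddots&-\overline a\\
    -a&\cdots&-a&m
  \end{pmatrix}\in\bbC^{(m+1)\times(m+1)}.
  \tag{H}\label{eq:H}
\end{equation}
It follows that $a\in\mars_m$ exactly if $H_m(a)$ is positive definite. This
makes (d) evident, and the smallest eigenvalue of $H_m(a)$ gives (b) and (c).
No roots of polynomials have to be counted and no function has to be
differentiated.

The tools are classical. That the Gauss-Seidel method for a Hermitian matrix with
positive diagonal converges precisely in the positive definite case is the
theorem of Reich \cite{Rei49} and Ostrowski \cite{Ost54}. We include the standard
proof of the case we need, which takes a few lines. For $a\neq0$ the matrix
\eqref{eq:H} is diagonally similar to a circulant, so that it has geometric
eigenvectors, see \cite{Dav79}. The resulting calculation is a discrete relative
of the one behind the numerical range of the Volterra operator, see
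\cite[Section 4]{RW22}.

The closest precursor of our observation that we know of is in the literature on
coordinate descent. Sun and Ye \cite[Lemma 6.1]{SY16} study the Gauss-Seidel
method for real positive definite matrices with constant off-diagonal entries,
see also \cite{LW16}. They express its eigenvalues through the roots of what is,
in our notation, the trinomial $s^{m+1}-(1+\frac am)s^m+\frac am$. This is $s-1$
times the characteristic polynomial of \eqref{eq:A}, so for $a\in(-m,0)$ the link
is implicit in their work. What we add is that it persists for complex $a$, at
the cost of a rotation, and that it yields (b)--(d). Criteria for the Schur
stability of trinomials, such as \cite{Kur94}, \cite{CJ14} and \cite{BBN23}, do
not apply directly because of the root $s=1$. The general idea of explaining the
convexity of a planar stability region by a linear matrix inequality appears in
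work of Henrion and \v{S}ebek \cite{HS08}, who construct such inequalities from
B\'ezoutians.

After the notation in Section~\ref{sec:notation}, we prove (a) in
Section~\ref{sec:ma}. Section~\ref{sec:gs} contains the passage to the
Gauss-Seidel method and the proof of (b). Statements (c) and (d) follow in
Sections~\ref{sec:mono} and~\ref{sec:convex}. Section~\ref{sec:conclusion}
records two by-products which bear on questions raised in \cite{EW26}.

\paragraph{AI disclosure:} The arguments and the text of this paper were produced
by an AI system.

\section{Notation}
\label{sec:notation}

Throughout, $m\in\bbN=\{1,2,\dots\}$, and coordinates are numbered from $0$.
We write $\sigma(A)$ for the spectrum of $A$, $B_1(0)$ for the open unit disk and
$\norm{\cdot}$ for the Euclidean norm. A star denotes the conjugate transpose of
a vector or matrix, and the complex conjugate of a subset of $\bbC$. For
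Hermitian $H$, the relation $H\succ0$ means that $H$ is positive definite. The
part of a set $\mathcal S\subseteq\bbC$ in the open upper half-plane is
$\mathcal S^+$. The function $\arccot$ takes values in $(0,\pi)$, so that
$\arg(\xi+\iu\eta)=\arccot(\xi/\eta)$ for $\eta>0$.

\section{Moving-Average Iteration}
\label{sec:ma}

This section contains the routine reduction to the scalar case. The definitions
are those of \cite{EW26}.

\begin{defn}
A matrix $A\in\bbC^{d\times d}$ is \emph{moving-average-stable} for window width
$m$ if every sequence in $\bbC^d$ that satisfies \eqref{eq:A} for all large $k$
tends to zero.
\end{defn}

One step of \eqref{eq:A} acts on the window by the linear map
\[
  \calM_m(A)\colon(y_0,\dots,y_{m-1})\mapsto
  \Bigl(y_1,\dots,y_{m-1},\tfrac1m A(y_0+\dots+y_{m-1})\Bigr),
\]
and we put
\[
  \mars_m:=\{a\in\bbC\mid\sigma(\calM_m(a))\subseteq B_1(0)\},\qquad
  \mars:=\bigcup_{m\in\bbN}\mars_m .
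\]

\begin{thm}[Reduction to scalars]
\label{thm:reduction}
The following statements about $A\in\bbC^{d\times d}$ are equivalent:
\begin{enumerate}[(i)]
\item $A$ is moving-average-stable for window width $m$,
\item $\sigma(\calM_m(A))\subseteq B_1(0)$,
\item $\sigma(A)\subseteq\mars_m$.
\end{enumerate}
\end{thm}

\begin{proof}
Both (i) and (ii) say that the powers of $\calM_m(A)$ tend to zero.

Fix $s\in\bbC$, let $c(s):=\frac1m\sum_{\ell=0}^{m-1}s^\ell$, and consider the
system $(sI-\calM_m(A))y=f$. Its first $m-1$ equations
$y_{\ell+1}=sy_\ell-f_\ell$ eliminate $y_1,\dots,y_{m-1}$. The last one then reads
\[
  (s^mI-c(s)A)\,y_0=f_{m-1}+g,
\]
where $g$ depends only on $f_0,\dots,f_{m-2}$. Hence $sI-\calM_m(A)$ is bijective
if and only if $s^mI-c(s)A$ is, that is, if and only if $s^m\neq c(s)a$ for all
$a\in\sigma(A)$. Applying this both to $A$ and to the scalars $a$, we get
$\sigma(\calM_m(A))=\bigcup_{a\in\sigma(A)}\sigma(\calM_m(a))$. So (ii) and (iii)
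are equivalent.
\end{proof}

\begin{rem}
The elimination does not use finite dimension. For a bounded operator $A$ on a
complex Banach space it shows, with the spectral radius formula, that
$\norm{\calM_m(A)^j}\to0$ if and only if $\sigma(A)\subseteq\mars_m$. This is
\cite[Theorem 11.1]{EW26}.
\end{rem}

\section{Explicit Formulas for MARS Using Gauss-Seidel}
\label{sec:gs}

We first prove the convergence criterion for the Gauss-Seidel method in the case
of a constant diagonal.

\begin{lem}[Ostrowski-Reich]
\label{lem:OR}
Let $N$ be a strictly lower triangular complex matrix and set
\[
  H:=mI-N-N^*,\qquad G:=(mI-N)^{-1}N^*.
\]
Then $G^j\to0$ as $j\to\infty$ if and only if $H\succ0$.
\end{lem}

\begin{proof}
The invertible matrix $B:=mI-N$ satisfies $H=B(I-G)$ and $B+B^*-H=mI$. For a
vector $v$ and $w:=v-Gv$ we thus have $Hv=Bw$ and
\[
  v^*Hv-(v-w)^*H(v-w)=w^*(B+B^*-H)w=m\norm{w}^2 .
\]
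Summing this identity along the orbit of $v$ gives
\begin{equation}
  \label{eq:energy}
  v^*Hv-(G^jv)^*H(G^jv)=m\sum_{\ell=0}^{j-1}\norm{G^\ell v-G^{\ell+1}v}^2 .
\end{equation}
If $G^j\to0$ and $v\neq0$, then the orbit is not constant, and letting
$j\to\infty$ in \eqref{eq:energy} shows $v^*Hv>0$. Conversely, if $H\succ0$, then
the right hand side of \eqref{eq:energy} is at most $v^*Hv$ for all $j$, so
$(I-G)G^\ell v\to0$. As $I-G=B^{-1}H$ is invertible, $G^\ell v\to0$ for every $v$.
\end{proof}

Let $L$ be the $(m+1)\times(m+1)$ matrix with ones at all positions below the
diagonal and zeros elsewhere. Then \eqref{eq:H} becomes
\[
  H_m(a)=mI-aL-\overline aL^* .
\]
Everything else in this paper is a consequence of the next theorem.

\begin{thm}[MARS as a linear matrix inequality]
\label{thm:lmi}
For every $m\in\bbN$,
\[
  \mars_m=\{a\in\bbC\mid H_m(a)\succ0\}.
\]
\end{thm}

\begin{proof}
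Discarding finitely many terms does not affect convergence. So $a\in\mars_m$ if
and only if $x_k\to0$ whenever $x_0,\dots,x_m\in\bbC$ are arbitrary and each
later term is $\frac am$ times the sum of its $m$ predecessors. Cut such a
sequence into the blocks
\[
  v^j:=(x_{j(m+1)},\dots,x_{j(m+1)+m})^\top\in\bbC^{m+1},\qquad j\geq0 .
\]
The $m$ predecessors of the entry $v^{j+1}_\ell$ are the $\ell$ entries of
$v^{j+1}$ with smaller index and the $m-\ell$ entries of $v^j$ with larger index.
The recursion is therefore
\[
  mv^{j+1}=aLv^{j+1}+aL^*v^j .
\]
Write $a=\gamma\overline a$ with $|\gamma|=1$. Then $v^{j+1}=\gamma Gv^j$ for
$G:=(mI-aL)^{-1}\overline aL^*$, and so $\norm{v^j}=\norm{G^jv^0}$. Since $v^0$ is
arbitrary, $a\in\mars_m$ if and only if $G^j\to0$. Now apply Lemma~\ref{lem:OR}
with $N=aL$.
\end{proof}

\begin{thm}[An explicit formula for MARS]
\label{thm:formula}
We have $\mars_m=\mars_m^+\cup(\mars_m^+)^*\cup(-m,1)$. For $a=\xi+\iu\eta$ with
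$\eta>0$ and $\theta:=\arg a\in(0,\pi)$ the following are equivalent:
\begin{enumerate}[(i)]
\item $a\in\mars_m$,
\item $\eta\cot\frac{\theta}{m+1}<\xi+m$,
\item $(m+1)\arccot\frac{\xi+m}{\eta}<\arccot\frac{\xi}{\eta}$,
\item $\imag\bigl((1+\frac am)^{\ell+1}\,\overline a\bigr)<0$ for all
  $\ell\in\{0,\dots,m\}$.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:lmi} we only need the eigenvalues of $H_m(a)$. They agree
with those of $H_m(\overline a)=H_m(a)^\top$. For real $a$ we have
$H_m(a)=(m+a)I-aJ$, where $J$ is the matrix of all ones, and the eigenvalues are
$m+a$ and $m(1-a)$. This proves the first claim.

Now let $\eta>0$. For $k\in\{0,\dots,m\}$ put
$\alpha_k:=\frac{\theta+k\pi}{m+1}\in(0,\pi)$ and $s:=e^{2\iu\alpha_k}$. Then
$s\neq1$ and $\overline as^{m+1}=a$, so the vector $v:=(1,s,\dots,s^m)^\top$
satisfies
\[
  (aLv+\overline aL^*v)_\ell
  =a\frac{s^\ell-1}{s-1}+\overline a\frac{s^{m+1}-s^{\ell+1}}{s-1}
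  =\frac{a-\overline as}{s-1}\,s^\ell
  =(\eta\cot\alpha_k-\xi)\,v_\ell .
\]
In the last step we used $\iu\frac{s+1}{s-1}=\cot\alpha_k$. Thus the $m+1$ numbers
$m+\xi-\eta\cot\alpha_k$ are eigenvalues of $H_m(a)$. They increase strictly with
$k$, so there are no others and the smallest belongs to $k=0$. Hence (i) is
equivalent to (ii).

The rest is a reformulation. Dividing (ii) by $\eta$ and applying the decreasing
function $\arccot$ turns it into (iii). With $\varphi:=\arg(m+a)\in(0,\pi)$,
condition (iii) says that all of
\[
  \theta>\theta-\varphi>\dots>\theta-(m+1)\varphi
\]
are positive, and (iv) says that their sines are. This is the same, because
$\theta\in(0,\pi)$ and a first nonpositive term would lie in $(-\pi,0]$.
\end{proof}

\section{Monotonicity of MARS}
\label{sec:mono}

The dependence on $m$ is best seen in polar coordinates centered at the origin.
All we need is that
\[
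  \sinc t:=\frac{\sin t}{t}=\int_0^1\cos(tu)\,du
\]
is continuous, positive and strictly decreasing on $[0,\pi)$, with $\sinc0=1$.

\begin{thm}[Growth and limit of MARS]
\label{thm:mono}
We have $\mars_m\subsetneq\mars_{m+1}$ for all $m\in\bbN$, and
\[
  \mars=\{\xi+\iu\eta\mid 0<|\eta|<\pi,\ \xi<\eta\cot\eta\}\cup(-\infty,1).
\]
\end{thm}

\begin{proof}
The intervals $\mars_m\cap\bbR=(-m,1)$ increase strictly to $(-\infty,1)$. By
symmetry it remains to consider $a=\xi+\iu\eta=|a|e^{\iu\theta}$ with $\eta>0$ and
$\theta\in(0,\pi)$. For $\alpha:=\frac{\theta}{m+1}$ we have
$\theta-\alpha=m\alpha$, and therefore
\[
  \eta\cot\alpha-\xi=|a|\,\frac{\sin(\theta-\alpha)}{\sin\alpha}
  =m|a|\,\frac{\sinc(\theta-\alpha)}{\sinc\alpha}.
\]
So Theorem~\ref{thm:formula}\,(ii) takes the form
\[
  a\in\mars_m\quad\Longleftrightarrow\quad
  |a|<\frac{\sinc\alpha}{\sinc(\theta-\alpha)} .
\]
As $m$ grows, $\alpha$ decreases to $0$. The numerator then increases to $1$ and
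the denominator decreases to $\sinc\theta$. Hence
$\mars_m^+\subseteq\mars_{m+1}^+$, and $a\in\mars$ if and only if
$|a|\sinc\theta<1$, that is, $\eta<\theta$. Since $\theta=\arccot(\xi/\eta)$, this
means $\eta<\pi$ and $\xi<\eta\cot\eta$.
\end{proof}

\section{Convexity of MARS}
\label{sec:convex}

The remaining properties can be read off from \eqref{eq:H} without knowing its
eigenvalues.

\begin{thm}[The shape of MARS]
\label{thm:convex}
Each $\mars_m$ is convex, open, semi-algebraic, bounded and contained in the
half-plane $\real a<1$. The union $\mars$ is open and convex.
\end{thm}

\begin{proof}
We use Theorem~\ref{thm:lmi}. The map $a\mapsto H_m(a)$ is affine over $\bbR$ and
the positive definite matrices form a convex set, so $\mars_m$ is convex. By
Sylvester's criterion $\mars_m$ is the set on which the leading principal minors
of $H_m(a)$ are positive. These are real polynomials in $\real a$ and $\imag a$,
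so $\mars_m$ is open and semi-algebraic. One of them is $m^2-|a|^2$, so it is
bounded. For $v=(1,\dots,1)^\top$ we have $v^*H_m(a)v=m(m+1)(1-\real a)$, which
gives $\real a<1$ on $\mars_m$. Finally, $\mars$ is an increasing union of open
convex sets by Theorem~\ref{thm:mono}.
\end{proof}

This completes the proof of (a)--(d).

\begin{rem}
As stated in \cite[Proposition 6.4]{EW26}, the set $\mars$ is semi-analytic but
not semi-algebraic. Indeed, it is given by $\eta^2<\pi^2$ and
$\xi\sinc\eta<\cos\eta$. If it were semi-algebraic, a nonzero polynomial $p$ would
vanish on its boundary, so $p(\eta\cot\eta,\eta)=0$ as an identity of meromorphic
functions. The leading coefficient of $p$ with respect to the first variable
would then vanish at each of the infinitely many poles of $\eta\cot\eta$, which
is impossible.
\end{rem}

\section{Conclusion}
\label{sec:conclusion}

We have obtained the formulas for MARS, its monotonicity, its limit and its
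convexity from the single inequality $H_m(a)\succ0$. This description has two
further consequences, neither of which was needed above.

First, \cite[Section 12]{EW26} asks for conditions on a matrix that place its
spectrum in $\mars_m$. For regions given by a linear matrix inequality there is a
criterion of Chilali and Gahinet \cite{CG96}, see \cite[Section 5]{CGS22} for
complex matrices. In our case it reads as follows.

\begin{cor}[A Lyapunov test for MARS]
A matrix $A\in\bbC^{d\times d}$ satisfies $\sigma(A)\subseteq\mars_m$ if and only
if there is a Hermitian matrix $P\succ0$ with
\[
  K(A,P):=mI\otimes P-L\otimes PA-L^*\otimes A^*P\succ0 .
\]
\end{cor}

\begin{proof}
If $Aw=aw$ and $w\neq0$, then
$(I\otimes w)^*K(A,P)(I\otimes w)=(w^*Pw)H_m(a)$, which proves sufficiency.
Conversely, let $\sigma(A)\subseteq\mars_m$ and let $D$ be the diagonal part of a
Jordan form of $A$. Up to a permutation, $K(D,I)$ is a direct sum of matrices
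$H_m(a)\succ0$. Rescaling the Jordan basis gives an invertible $S$ with
$SAS^{-1}$ so close to $D$ that $K(SAS^{-1},I)\succ0$. Congruence with
$I\otimes S$ yields $K(A,S^*S)\succ0$.
\end{proof}

Second, the proof of Theorem~\ref{thm:lmi} uses only the symmetry of the window.
Consider $x_k=\frac am\sum_{\ell=1}^m\zeta_\ell x_{k-\ell}$ with real weights
satisfying $\zeta_\ell=\zeta_{m+1-\ell}$. The same block recursion holds if the
ones on the $\ell$-th subdiagonal of $L$ are replaced by $\zeta_\ell$. Every
symmetric window therefore has an open and convex region of stability. For this
class of weights, this answers the question about convexity in
\cite[Question 12.2]{EW26}. Our argument says nothing about the remaining finite
windows.

\begin{quest}
For which non-symmetric weights $\zeta_1,\dots,\zeta_m\geq0$ is the region of
stability the solution set of a linear matrix inequality?
\end{quest}

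\end{document}
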